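# Dimension-Free Tensor Lifting for Matrix Sensing: When Every Second-Order Point Approximates the Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor lifting replaces the factor in rank-$r$ matrix sensing by a symmetric tensor of order $l$, so that local search may succeed on ill-conditioned instances. The lifted problem has polynomial size only when $l$ is independent of the dimension. We show that such a level suffices for any restricted condition number $\kappa$, provided that strong convexity holds at rank $2r$ and smoothness holds at rank $2\kappa r$. For a positive semidefinite ground truth of known trace, we center the measurements and append symmetry equations before lifting. Every second-order point over symmetric tensors then has a normalized partial trace that recovers the ground truth with relative nuclear-norm error $O(\kappa r^2l^{-1/3})$, plus a noise term. No rank condition is placed on the tensor. For positive semidefinite sensing matrices, a similar bound holds for the unmodified lifted loss, under assumptions at ranks $3r$ and $8\kappa^3r$. For approximate second-order points of the centered lift, we characterize exactly the families of noiseless instances on which dimension-free levels succeed.

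## 1 Introduction

Matrix sensing asks for a matrix $M^*=ZZ^\top$, with $Z\in\mathbb R^{n\times r}$, given the measurements
$$b=\mathcal A(M^*)=[\langle A_1,M^*\rangle,\dots,\langle A_m,M^*\rangle]^\top ,$$
where the $A_i$ are symmetric. The Burer–Monteiro (BM) approach [4] runs local search on
$$\min_{X\in\mathbb R^{n\times r}} f(X):=\tfrac12\|\mathcal A(XX^\top)-b\|^2. \tag{1}$$
This problem has no spurious second-order point (SOP) when the restricted isometry (RIP) constant satisfies $\delta_{2r}<1/2$, and that threshold is sharp [5, 6].

To pass this barrier, Ma, Molybog, Lavaei and Sojoudi [2] proposed a tensor lift, which Ma, Lavaei and Sojoudi [1] extended to all ranks. It can be written as
$$\min_{\mathbf w\in(\mathbb R^{nr})^{\otimes l}}\ \sum_{i_1,\dots,i_l}\Big(\mathbf w^\top\Big[\bigotimes_{j=1}^l(I_r\otimes A_{i_j})\Big]\mathbf w-b_{i_1}\cdots b_{i_l}\Big)^2. \tag{2}$$

The analysis in [1] has two parts. It first studies the bias of gradient descent (GD) towards rank-1 tensors while the iterates are small. It then gives escape directions at nearly rank-1 critical points that lie far enough from the ground truth. This leaves open what the tensor looks like when training stops, and whether $M^*$ can be read from it. The level also matters, since the variable has $(nr)^l$ entries. We therefore ask: *when does a level independent of $n$ make every endpoint of local search reveal the ground truth?*

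We show that a large condition number is no obstacle when smoothness holds at a high enough rank. Suppose that $\mathcal A$ is $\alpha$-strongly convex at rank $2r$ and $L$-smooth at rank $2\kappa r$, where $\kappa=L/\alpha$. Normalize $\operatorname{tr}M^*=1$ and lift the centered measurements of Section 3. Then every SOP $\mathbf w$ over symmetric tensors satisfies
$$\|\hat M(\mathbf w)-M^*\|_*\le C\kappa r^2\,l^{-1/3},$$
where $\hat M(\mathbf w)$ is a normalized partial trace of $\mathbf w\mathbf w^\top$ and $C$ is an absolute constant. We do not claim that these points are global minimizers.

The mechanism needs no RIP assumption. At level $l$, local search implicitly enforces a spectral version of the rank constraint, namely $\lambda_{r+1}(M)=O(rl^{-1/3})$. A converse shows that approximate SOPs at dimension-free levels enforce nothing more.

### 1.1 Related Works

**Over-parametrization and convex relaxation.** A search rank above $(\kappa-1)^2r/4$ removes spurious SOPs, but this requires strong convexity at the enlarged rank [5, 6]. Nuclear norm minimization succeeds when $\delta_{tr}<\sqrt{1-1/t}$ for some $t\ge4/3$ [7], which again is a two-sided bound at a rank of order $\kappa r$. Recent landscape results treat the penalized factorization under RIP [8] and positive semidefinite (PSD) sensing matrices [9]. Our main bound needs strong convexity only at rank $2r$. It covers instances where nuclear norm minimization fails to identify $M^*$ and BM has a wrong SOP at every search rank.

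**Tensor lifting.** The results of [1, 2] concern rank-1 or nearly rank-1 critical points. Shen et al. [3] simulate the lifted escape directions in matrix space. We treat all symmetric SOPs, whatever their tensor rank. Our first step tests the Hessian along the ground truth, a device familiar from phase retrieval [9, 10].

**Marginals of symmetric tensors.** The picture of a rank-1 part plus a diffuse remainder goes back to the weak quantum de Finetti theorem; see [11]. Barak, Kothari and Steurer [12] used reweighting to make a moment matrix nearly rank-1. Jeronimo, Wu and Xu [13] developed rounding by an argmax and proved a dimension-free de Finetti theorem in Hilbert–Schmidt norm; see also [14, 15]. Lemma 3 belongs to this family of arguments. We additionally need control in nuclear norm, and each component must inherit the measurements from the lifted loss.

### 1.2 Main Contributions

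1. For any normalized sensing system, we describe the first marginal of every symmetric SOP, with constants free of the dimension (Theorem 1).
2. We prove recovery at a dimension-free level for any $\kappa$, given smoothness at a sufficiently high rank. Theorem 2 treats the centered lift with noise. Theorem 3 treats the unmodified loss (2) with PSD sensing matrices.
3. For approximate SOPs of the centered lift, we give a necessary and sufficient condition for recovery at dimension-free levels (Theorem 4). For such points, the smoothness rank $2\kappa r$ is optimal up to a constant factor.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\dagger$ is the conjugate transpose. Eigenvalues are listed in decreasing order and padded with zeros. A *density matrix* is a Hermitian PSD matrix of trace one. The letter $C$ denotes absolute constants.

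Put $d=nr$. The map $\mathcal R$ adds the $r$ diagonal $n\times n$ blocks of a $d\times d$ matrix, so that $\mathcal R(\operatorname{vec}(X)\operatorname{vec}(Y)^\top)=XY^\top$. It preserves trace and positivity and does not increase the nuclear norm. It increases the operator norm by a factor of at most $r$.

**Definition 1 (Marginals and Read-out).** Let $\mathbf w\neq0$ belong to the space $\mathrm S^l(\mathbb R^d)$ of symmetric tensors, and let $W_j$ be its $d^j\times d^{l-j}$ unfolding. Its $j$-th marginal and its read-out are
$$\rho_j(\mathbf w)=W_jW_j^\top/\|\mathbf w\|^2,\qquad \hat M(\mathbf w)=\mathcal R(\rho_1(\mathbf w)).$$
A *symmetric state on $p$ modes* is a density matrix $\tau$ on $(\mathbb C^d)^{\otimes p}$ whose range consists of symmetric tensors. Its partial trace onto $j$ modes is denoted by $\tau_j$, and is again a symmetric state.

**Definition 2 (RSC and RSS).** The operator $\mathcal A$ has $(\alpha,q)$-restricted strong convexity (RSC) if $\|\mathcal A(N)\|^2\ge\alpha\|N\|_F^2$ for all symmetric $N$ of rank at most $q$. It has $(L,s)$-restricted strong smoothness (RSS) if $\|\mathcal A(N)\|^2\le L\|N\|_F^2$ for all symmetric $N$ of rank at most $s$. Here $\alpha>0$, and $q,s$ are positive integers that may exceed $n$.

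## 3 The Normalized Lifted Formulation

**Definition 3 (Normalized System).** A normalized system consists of real $d\times d$ matrices $B_i$, each symmetric or antisymmetric, and a real unit vector $c$ with $\sum_ic_iB_i=I$. We require $c_i=0$ whenever $B_i$ is antisymmetric.

Write $\mathcal B(N)_i=\operatorname{tr}(B_i^\top N)$. For a real unit vector $z$, define
$$\Lambda=\max_{u\in\mathbb C^d,\ \|u\|=1}\|\mathcal B(uu^\dagger)\|,\qquad \gamma(z)=\max_{u\in\mathbb R^d,\ \|u\|=1}\|\mathcal B(uz^\top)\|^2 .$$
Both numbers are at least one. The lifted loss is
$$h(\mathbf w)=\|\mathcal B^{\otimes l}(\mathbf w\mathbf w^\top)-c^{\otimes l}\|^2=\|\mathcal B^{\otimes l}(\mathbf w\mathbf w^\top)\|^2-2\|\mathbf w\|^2+1. \tag{3}$$

This loss is invariant under permutations of the modes. Hence GD keeps a symmetric initial point symmetric, as observed in [1, Lemma 1]. From now on, the variable and all derivatives are restricted to $\mathrm S^l(\mathbb R^d)$.

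**Definition 4 (Weak SOP).** A tensor $\mathbf w$ is a weak SOP if $h(\mathbf w)\le h(0)=1$ and $\nabla^2h(\mathbf w)\succeq-I$.

Every SOP is a weak SOP, because $\langle\nabla h(\mathbf w),\mathbf w\rangle=0$ gives $h(\mathbf w)=1-\|\mathbf w\|^2$.

Any instance with known trace can be normalized. Suppose that $\operatorname{tr}M^*=1$, that $\mathcal A$ has $(L,1)$-RSS, and that $b=\mathcal A(M^*)+e$ for a noise vector $e$. The **centered system** has target $c=(1,0,\dots,0)$ and matrices
$$I_d,\qquad \frac{1}{2\sqrt L}\,I_r\otimes(A_i-b_iI_n)\quad(i\le m),\qquad \frac12J_\beta, \tag{4}$$
where the $J_\beta$ form an orthonormal basis of the antisymmetric $d\times d$ matrices. The last group states that $xx^\top$ is symmetric, so it requires no data. We call (3) for this system the *centered lift*.

## 4 Implicit Bias at Second-Order Points

Our structural result says that the first marginal of a weak SOP is close to an average of nearly rank-1 matrices, each of which nearly fits the data.

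**Theorem 1.** *Consider a normalized system, a real unit vector $z$ and a level $l\ge9$. Put $\eta=C\big(l^{-1/3}+\sqrt{\ln\gamma(z)}\big)$. Let $\mathcal K$ be the set of density matrices $\sigma\in\mathbb C^{d\times d}$ such that*
$$\lambda_2(\sigma)\le4l^{-1/3},\qquad\|\mathcal B(\sigma)-c\|\le\Lambda\eta .$$
*For every weak SOP $\mathbf w$ of (3), the nuclear-norm distance from $\rho_1(\mathbf w)$ to $\operatorname{conv}\mathcal K$ is at most $\eta$.*

In our noiseless applications, $z$ is the normalized ground truth and $\gamma(z)=1$.

### 4.1 Main Ideas and Proof Sketch

The proof has four steps, with details in Appendix A. Define
$$Q(\mathbf w)=\|\mathcal B^{\otimes l}(\mathbf w\mathbf w^\top)\|/\|\mathbf w\|^2\ge1 .$$
Its reciprocal is the cosine between the lifted measurements and the lifted data. The first step bounds this cosine from below.

**Lemma 1.** *Every weak SOP is nonzero and satisfies $Q(\mathbf w)\le4\gamma(z)^{l/2}$ for every real unit vector $z$.*

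A constant cosine says little at level one. At level $l$, it forces the measurements to be fitted accurately, even after conditioning on an unlikely event.

**Lemma 2.** *Let $\tau$ be a symmetric state on $p\le l$ modes with $\tau\preceq e^D\rho_p(\mathbf w)$, where $D>0$. Then*
$$\|\mathcal B(\tau_1)-c\|\le3\Lambda\sqrt{(D+\ln Q(\mathbf w))/p}.$$

The third step finds a conditioning that makes the marginal nearly rank-1, at a cost independent of $d$.

**Lemma 3.** *Let $\omega$ be a symmetric state on $p+k$ modes, with $p,k\ge1$. There is a symmetric state $\tau$ on $p$ modes such that $\tau\preceq e^{2k}\omega_p$ and $\lambda_2(\tau_1)\le4/k$.*

Taking $k\approx l^{1/3}$ produces one element of $\mathcal K$. The last step shows that this element can be chosen to nearly match or exceed $\rho_1(\mathbf w)$ on any given linear test. Convex duality then gives the theorem.

## 5 Second-Order Points Approximate the Ground Truth

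The proofs for this section are in Appendices B and C.

### 5.1 Arbitrary Condition Numbers

For the centered lift, Theorem 1 becomes a statement about real $n\times n$ matrices.

**Proposition 1.** *Consider the centered lift with $l\ge9$ and $\nu:=\|e\|/\sqrt L\le1$. Put $\eta=C(l^{-1/3}+\nu)$. For every weak SOP $\mathbf w$, the read-out $\hat M(\mathbf w)$ is within nuclear-norm distance $\eta$ of a convex combination of real density matrices $M$ satisfying*
$$\lambda_{r+1}(M)\le4rl^{-1/3},\qquad\|\mathcal A(M-M^*)\|\le\sqrt L\,\eta .$$

Smoothness at a high rank prevents the small eigenvalues of $M$ from contributing much to the measurements. Strong convexity is then needed only for the leading part.

**Theorem 2.** *Let $M^*\succeq0$ have rank at most $r$ and trace one, and let $b=\mathcal A(M^*)+e$. Suppose that $\mathcal A$ has $(\alpha,2r)$-RSC and $(L,s)$-RSS, where $s\ge2\kappa r$ and $\kappa=L/\alpha$. For every $l\ge9$, every weak SOP $\mathbf w$ of the centered lift satisfies*
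$$\|\hat M(\mathbf w)-M^*\|_*\le C\Big(\kappa r^2\,l^{-1/3}+\sqrt{r/\alpha}\,\|e\|\Big). \tag{5}$$

For $r=1$ and $e=0$, this says that the first unfolding of $\mathbf w$ is nearly rank-1 and aligned with the ground truth. Thus a form of the bias studied in [1] holds at convergence.

**Proposition 2.** *The following statements hold for the centered lift with $\nu\le1$.*

*(a) For a sufficiently small constant step size, GD converges to an SOP from almost every point of the unit ball of $\mathrm S^l(\mathbb R^d)$.*

*(b) From any symmetric point with $h\le1$, at most $64(4d)^l$ negative-curvature steps suffice to reach a weak SOP. Gradient steps that do not increase $h$ may be interleaved.*

*(c) Under the assumptions of Theorem 2, let $e=0$, $\lambda:=\lambda_r(M^*)>0$ and $l\ge C(\kappa^{3/2}r^2/\lambda)^3$. Start GD on (1) at a factor of the best rank-$r$ approximation of $\hat M(\mathbf w)$, where $\mathbf w$ is any weak SOP. With step size $1/(32L)$, the matrices $XX^\top$ converge linearly to $M^*$.*

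For fixed $\kappa$, $r$ and target accuracy, part (b) takes time polynomial in $n$ and $m$.

In the noiseless case the trace need not be known, since it lies between $\|b\|/\sqrt L$ and $\|b\|\sqrt{r/\alpha}$. Dividing $b$ by a guess $t$ acts as noise with $\nu\le|\operatorname{tr}M^*/t-1|$. A geometric grid of $O(l^{1/3}\ln(2\kappa r))$ guesses therefore contains one for which the relative error is $O(\kappa r^2l^{-1/3})$. Selecting the rank-$r$ truncation with the smallest residual loses a factor $O(\sqrt\kappa)$ in Frobenius norm.

### 5.2 The Unmodified Loss

Phase retrieval and quadratic neural networks have PSD sensing matrices. In this case (2) is a normalized loss after a change of coordinates, and neither centering nor the trace is needed. The projector $P$ below is used only in the analysis. It may, for example, subtract the mean of the measurements.

**Theorem 3.** *Let all $A_i$ be PSD, and let $b=\mathcal A(M^*)$ with $M^*\succeq0$ nonzero and of rank at most $r$. Suppose that $\mathcal A$ has $(L,1)$-RSS. Suppose also that, for some orthogonal projector $P$ on $\mathbb R^m$, the operator $P\mathcal A$ has $(\alpha,3r)$-RSC and $(L,s)$-RSS, where $s\ge8\kappa^3r$ and $\kappa=L/\alpha$.*

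*Then $U=\sum_ib_iA_i$ is positive definite. For $l\ge9$ and every SOP $\mathbf w$ of (2) over symmetric tensors, the matrix*
$$\check M=\|b\|^2\,U^{-1/2}\,\hat M\big((I_r\otimes U^{1/2})^{\otimes l}\mathbf w\big)\,U^{-1/2}$$
*satisfies $\|\check M-M^*\|_*\le C\kappa^4r^2l^{-1/3}\operatorname{tr}M^*$.*

### 5.3 An Exact Characterization

Fix $r$. Let $\mathcal F$ be a family of noiseless instances $(\mathcal A,M^*)$ of arbitrary dimensions, scaled so that $\operatorname{tr}M^*=1$ and $\mathcal A$ has $(1,1)$-RSS. Let $\operatorname{err}_{\mathcal F}(l)$ be the supremum of $\|\hat M(\mathbf w)-M^*\|_*$ over these instances and all weak SOPs of their centered lifts at level $l$.

**Definition 5 (Spectral Identifiability).** The family $\mathcal F$ is spectrally identifiable if for every $\epsilon>0$ there is $\mu>0$ such that, for every instance in $\mathcal F$ and every real density matrix $M$,
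$$\lambda_{r+1}(M)\le\mu\ \text{ and }\ \|\mathcal A(M-M^*)\|\le\mu\quad\Longrightarrow\quad\|M-M^*\|_*\le\epsilon .$$

**Theorem 4.** *If $\mathcal F$ is spectrally identifiable, then $\operatorname{err}_{\mathcal F}(l)\to0$ as $l\to\infty$. Otherwise, $\liminf_{l\to\infty}\operatorname{err}_{\mathcal F}(l)>0$.*

Deleting the eigenvalue condition from Definition 5 gives uniform stability of the trace-constrained semidefinite relaxation. Dimension-free lifting therefore succeeds whenever that relaxation is uniformly stable. Here is one consequence.

**Corollary 1.** *Fix $r$ and $\delta<1/\sqrt2$. Let $\mathcal F$ consist of all noiseless instances with $(1-\delta,2r)$-RSC and $(1+\delta,2r)$-RSS, rescaled as above. Then $\operatorname{err}_{\mathcal F}(l)\to0$.*

## 6 Examples

### 6.1 Beyond Convex Relaxation and Rank Over-parametrization

Let $n\ge4$, $M^*=e_1e_1^\top$ and $K=\operatorname{diag}(3,-1,-1,-1,0,\dots,0)$. Define
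$$\mathcal A(N)=N-\langle K,N\rangle K/12 .$$
This is an orthogonal projection, so $L=1$ at every rank. A rank-2 matrix satisfies $\langle K,N\rangle^2\le10\|N\|_F^2$, so we may take $\alpha=1/6$. Theorem 2 applies with $\kappa=6$.

The rank-3 density matrix $M^*-K/3$ has the same measurements as $M^*$. Hence nuclear norm minimization does not identify $M^*$, and BM has a wrong global minimizer at every search rank of at least three.

For search rank $j\in\{1,2\}$, take $X=t[e_2,\dots,e_{j+1}]$ with $t^2=3/(12-j)$. The matrix gradient is
$$G=\mathcal A(XX^\top-M^*)=\operatorname{diag}(3t^2-1,\ 0_j,\ -t^2I_{3-j},\ 0),$$
so $GX=0$. For a direction $V$ with rows $V_i$,
$$\nabla^2f(X)[V,V]\ge2\sum_{i\notin\{2,\dots,j+1\}}(G_{ii}+t^2)\|V_i\|^2\ge0,$$
because $4t^2>1$. Thus $X$ is a spurious SOP.

### 6.2 The Smoothness Rank

Fix $s\ge2r$, and let $n=r+p$ with $p\ge4r$. Let $P_0$ project onto the first $r$ coordinates. Put $P_1=I-P_0$, $M^*=P_0/r$ and
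$$\mathcal A(N)=N+\theta\,(M^*-P_1/p),\qquad\theta=\operatorname{tr}(P_1N).$$
At rank $s$ we have $\|\mathcal A(N)\|\le(1+\sqrt{2s/r})\|N\|_F$, which gives $(5s/r,s)$-RSS.

At rank $2r$, write $N_0=P_0NP_0$ and $N_1=N-N_0$. Then $\theta^2\le2r\|N_1\|_F^2$, and
$$\|\mathcal A(N)\|^2=\|N_0+\theta M^*\|_F^2+\|N_1\|_F^2-\theta^2/p .$$
It follows that $\|N_1\|_F\le\sqrt2\|\mathcal A(N)\|$ and $\|N_0\|_F\le3\|\mathcal A(N)\|$. This gives $(1/11,2r)$-RSC, so $s=\kappa r/55$ for these constants.

However, $P_1/p$ fits the data exactly, has operator norm $1/p$, and lies at distance 2 from $M^*$. The rescaled family indexed by $p$ is therefore not spectrally identifiable. By Theorem 4, the rank $2\kappa r$ in Theorem 2 cannot be replaced by $\kappa r/55$.

## 7 Conclusion

For the centered lift, all weak SOPs approximate the ground truth at dimension-free levels exactly when the instances are spectrally identifiable. This includes every condition number, provided that smoothness holds at rank $2\kappa r$.

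Our levels are far larger than the value $l=3$ used in the experiments of [1], and we do not know whether the rate $l^{-1/3}$ is optimal. The negative results concern weak SOPs and the read-out $\hat M$. They do not produce exact spurious local minima. We also make no claim about the unmodified loss (2) for indefinite sensing matrices.

## References

[1] Z. Ma, J. Lavaei, and S. Sojoudi, "Algorithmic regularization in tensor optimization: Towards a lifted approach in matrix sensing," *NeurIPS*, 2023. arXiv:2310.15549.

[2] Z. Ma, I. Molybog, J. Lavaei, and S. Sojoudi, "Over-parametrization via lifting for low-rank matrix sensing: Conversion of spurious solutions to strict saddle points," *ICML*, 2023.

[3] T. Shen, J. Yang, J. He, K. Gao, Z. Zheng, and Z. Ma, "Escaping local minima provably in non-convex matrix sensing: A deterministic framework via simulated lifting," arXiv:2602.05887.

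[4] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, 2003.

[5] R. Y. Zhang, "Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization," arXiv:2207.01789.

[6] R. Y. Zhang, "Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime," arXiv:2104.10790.

[7] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, 2014.

[8] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381.

[9] A. D. McRae, "Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization," *IEEE Trans. Inf. Theory*, 2026.

[10] J. Sun, Q. Qu, and J. Wright, "A geometric analysis of phase retrieval," *Found. Comput. Math.*, 2018.

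[11] M. Lewin, P. T. Nam, and N. Rougerie, "Derivation of Hartree's theory for generic mean-field Bose systems," *Adv. Math.*, 2014.

[12] B. Barak, P. K. Kothari, and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," *STOC*, 2017.

[13] F. G. Jeronimo, P. Wu, and H. Xu, "Optimal quantum de Finetti theorems via argmax rounding," arXiv:2608.02590.

[14] W. Gay, F. G. Jeronimo, L. Liu, I. Leigh, P. Wu, and H. Xu, "PureSuperQMA(exp) = BellPureSymQMA(poly) = QMA via dimension-free bosonic argmax," arXiv:2609.11854.

[15] M. Miyamoto, "Near-optimal gap amplification for nonnegative unentangled quantum proofs," arXiv:2608.07986.

[16] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, 2010.

[17] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

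[18] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," *ITCS*, 2017.

[19] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht, "Low-rank solutions of linear matrix equations via Procrustes flow," *ICML*, 2016.

[20] J. M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions," *Trans. Amer. Math. Soc.*, 1987.

## Appendix A. Additional Details for the Implicit Bias

**Proof of Lemma 1.** Expanding (3) gives
$$\nabla^2h(\mathbf w)[\mathbf v,\mathbf v]=4\big\langle\mathcal B^{\otimes l}(\mathbf w\mathbf w^\top)-c^{\otimes l},\ \mathcal B^{\otimes l}(\mathbf v\mathbf v^\top)\big\rangle+2\big\|\mathcal B^{\otimes l}(\mathbf w\mathbf v^\top+\mathbf v\mathbf w^\top)\big\|^2 .$$
Take $\mathbf v=z^{\otimes l}$ and write $\gamma=\gamma(z)$. The map $\mathbf u\mapsto\mathcal B^{\otimes l}(\mathbf u\mathbf v^\top)$ is the $l$-th tensor power of $u\mapsto\mathcal B(uz^\top)$, so its norm is $\gamma^{l/2}$. Exchanging $\mathbf u$ and $\mathbf v$ only changes the signs of some coordinates. Also, $\langle c^{\otimes l},\mathcal B^{\otimes l}(\mathbf v\mathbf v^\top)\rangle=1$.

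The condition $h(\mathbf w)\le1$ gives $\|\mathcal B^{\otimes l}(\mathbf w\mathbf w^\top)\|\le\sqrt2\|\mathbf w\|$. With $x=\gamma^{l/2}\|\mathbf w\|$, the Hessian condition therefore implies
$$-1\le4(\sqrt2x-1)+8x^2 .$$
Hence $x\ge1/\sqrt8$, and $Q(\mathbf w)\le\sqrt2/\|\mathbf w\|\le4\gamma^{l/2}$. ∎

**Proof of Lemma 2.** Let $H_j=B_j$ when $B_j$ is symmetric, and $H_j=\mathrm iB_j$ otherwise. These matrices are Hermitian, and $\sum_jc_jH_j=I$. The real vector $(\operatorname{tr}(H_j\tau_1)-c_j)_j$ is orthogonal to $c$ and has norm $R:=\|\mathcal B(\tau_1)-c\|$.

Assume $R>0$. Let $y$ be the direction of this vector, and put $T=\sum_jy_jH_j$. Then $\operatorname{tr}(T\tau_1)=R$ and $\|T\|_2\le\Lambda$.

Fix $0<t\le1/(2\Lambda)$. The quantity $\operatorname{tr}(\rho_p(I+tT)^{\otimes p})$ is the inner product of $(c+ty)^{\otimes p}\otimes c^{\otimes(l-p)}$ with the vector whose entries are
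$$\mathbf w^\top(H_{j_1}\otimes\dots\otimes H_{j_l})\mathbf w/\|\mathbf w\|^2 .$$
The latter vector has norm $Q=Q(\mathbf w)$. Jensen's inequality, the bound on $\tau$ and Cauchy–Schwarz give
$$\exp\big(p\operatorname{tr}(\tau_1\ln(I+tT))\big)\le\operatorname{tr}\big(\tau(I+tT)^{\otimes p}\big)\le e^DQ\,(1+t^2)^{p/2}.$$
Since $\ln(I+tT)\succeq tT-t^2\Lambda^2I$, we obtain
$$R\le\tfrac32\Lambda^2t+x^2/t,\qquad x:=\sqrt{(D+\ln Q)/p}.$$
If $x\le1/2$, choose $t=x/\Lambda$. Otherwise, use $R\le\Lambda\le2\Lambda x$. ∎

**Proof of Lemma 3.** For $x\in\mathbb C^d$ and $0\le j\le k$, define
$$F_j(x)=\sum_{i=0}^j\frac{(x^{\otimes i})^\dagger\,\omega_i\,x^{\otimes i}}{(i!)^2},\qquad\omega_0=1 .$$
Then $1\le F_j(x)\le e^{2\|x\|}$. The function $\ln F_k(x)-2\|x\|^2/k$ vanishes at the origin and is negative when $\|x\|>k$. It therefore has a global maximizer $x$ with $\|x\|\le k$. Set
$$\tau=\frac1{F_{k-1}(x)}\sum_{i=0}^{k-1}\frac{(x^{\otimes i}\otimes I)^\dagger\,\omega_{i+p}\,(x^{\otimes i}\otimes I)}{(i!)^2}.$$
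This is a symmetric state on $p$ modes. The $i$-th numerator is at most $\|x\|^{2i}\omega_p$ in the semidefinite order, so $\tau\preceq e^{2k}\omega_p$.

Let $u$ be a unit vector with $u^\dagger x=0$. Maximality gives
$$F_k(x+tu)\le F_k(x)e^{2|t|^2/k}\qquad(t\in\mathbb C).$$
Average over the phase of $t$ and compare the coefficients of $|t|^2$. Because each $\omega_i$ has symmetric range, the $i$ possible positions of $u$ on each side contribute equally. This yields
$$\sum_{i=1}^k\frac{i^2}{(i!)^2}\,(x^{\otimes(i-1)}\otimes u)^\dagger\,\omega_i\,(x^{\otimes(i-1)}\otimes u)\le\frac2kF_k(x).$$
The left side equals $F_{k-1}(x)\,u^\dagger\tau_1u$.

The last term of $F_k(x)$ is at most $\|x\|^2/k^2\le1$ times the preceding term, so $F_k(x)\le2F_{k-1}(x)$. Thus $u^\dagger\tau_1u\le4/k$ for every unit $u\perp x$. The Courant–Fischer theorem completes the proof. ∎

**Proof of Theorem 1.** Let $p=\lfloor l/3\rfloor$ and $k=\lceil l^{1/3}\rceil$. Then $3\le k\le p$ and $2p+k\le l$. Fix a Hermitian matrix $\Phi$ with $\|\Phi\|_2\le1$, and put $a=\operatorname{tr}(\Phi\rho_1)$. By duality between the operator and nuclear norms, it suffices to find $\sigma\in\mathcal K$ with $\operatorname{tr}(\Phi\sigma)\ge a-\eta$.

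Expand $\mathbf w/\|\mathbf w\|$ in the product basis formed from the eigenvectors of $\Phi$. The squared moduli of its coordinates form a probability distribution. Under this distribution, the eigenvalues $\phi_1,\dots,\phi_l\in[-1,1]$ attached to the modes are exchangeable and have mean $a$. Put
$$S_1=\sum_{j=1}^p\phi_j,\qquad S_2=\sum_{j=p+1}^{2p}\phi_j,\qquad\mathcal E=\{S_1\ge p(a-1/k)\}.$$
Since $S_1/p\le1$ has mean $a\ge-1$, we have $\mathbb P(\mathcal E)\ge1/(3k)\ge e^{-k}$.

Apply the spectral projector of $\mathcal E$ to the first $p$ modes of $\mathbf w$ and normalize. Let $\omega$ be the marginal of the result on the next $p+k$ modes. It is a symmetric state, and $\omega_p\preceq\rho_p/\mathbb P(\mathcal E)$. Lemma 3 supplies $\tau$ with
$$\tau\preceq e^{2k}\omega_p\preceq e^{3k}\rho_p,\qquad\lambda_2(\tau_1)\le4l^{-1/3}.$$
Lemmas 1 and 2 give
$$\|\mathcal B(\tau_1)-c\|\le3\Lambda\sqrt{\frac{3k+\ln4+\frac l2\ln\gamma(z)}{p}}\le\Lambda\eta .$$
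Hence $\sigma:=\tau_1$ belongs to $\mathcal K$.

It remains to estimate $\operatorname{tr}(\Phi\sigma)$. Swapping modes $j$ and $p+j$ independently at random shows that
$$\mathbb E\,e^{t(S_1-S_2)}=\mathbb E\prod_{j=1}^p\cosh\big(t(\phi_j-\phi_{p+j})\big)\le e^{2pt^2}.$$
For $t>0$, Jensen's inequality and $\tau\preceq e^{2k}\omega_p$ now imply
$$e^{tp(a-1/k-\operatorname{tr}\Phi\sigma)}\le e^{2k}\,\mathbb E\big[e^{t(p(a-1/k)-S_2)}\mid\mathcal E\big]\le e^{3k}\,\mathbb E\,e^{t(S_1-S_2)}\le e^{3k+2pt^2}.$$
Optimizing over $t$ gives $\operatorname{tr}(\Phi\sigma)\ge a-1/k-2\sqrt{6k/p}\ge a-\eta$. ∎

## Appendix B. Additional Details for Recovery

### B.1 The Centered System

For the system (4),
$$\|\mathcal B(N)\|^2=|\operatorname{tr}N|^2+\frac1{4L}\big\|\mathcal A(\mathcal RN)-b\operatorname{tr}N\big\|^2+\frac14\Big\|\frac{N-N^\top}2\Big\|_F^2. \tag{6}$$
The operator $\mathcal A$ sees only the real symmetric part of a real or Hermitian matrix $N$. An eigendecomposition of that part gives $\|\mathcal A(N)\|\le\sqrt L\|N\|_*$. For $\nu\le1$, it follows that
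$$\begin{aligned}
\|\mathcal B(N)\|&\le2\|N\|_*&&\text{for real or Hermitian }N,\\
\|\mathcal B(N)\|&\le\tfrac12\|N\|_*&&\text{for real symmetric traceless }N,\\
\|\mathcal B(uv^\top)\|^2&\le\tfrac38&&\text{for real orthonormal }u,v.
\end{aligned}\tag{7}$$
In particular, $\Lambda\le2$. Let $z=\operatorname{vec}(Z)$, and write a real vector as $u=tz+v$ with $v\perp z$. Then
$$\|\mathcal B(uz^\top)\|^2\le t^2+\tfrac14(|t|\nu+\|v\|)^2+\tfrac18\|v\|^2\le(1+\nu^2)\|u\|^2 .$$
Thus $\sqrt{\ln\gamma(z)}\le\nu$.

**Proof of Proposition 1.** Apply Theorem 1, call its error $\eta_0$, and put $\mu=4l^{-1/3}$. For $\sigma\in\mathcal K$, the definition of the centered system gives
$$\|\operatorname{Im}\sigma\|_F\le4\eta_0,\qquad\|\mathcal A(\mathcal R\operatorname{Re}\sigma)-b\|\le4\sqrt L\,\eta_0 .$$
Write $\sigma=yy^\dagger+E$ with $y\neq0$ and $0\preceq E\preceq\mu I$. Choose the phase of $y$ so that $y^\top y\ge0$. Then $y=u+\mathrm iv$ with real $u\perp v$ and $\|v\|\le\|u\|$. Consequently,
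$$\|v\|^2\le\|u\|\|v\|=\|\operatorname{Im}(yy^\dagger)\|_2\le4\eta_0+\mu .$$

Define the real density matrix
$$\sigma'=\frac{\|y\|^2}{\|u\|^2}uu^\top+\operatorname{Re}E .$$
It satisfies $\|\sigma'-\operatorname{Re}\sigma\|_*\le2\|v\|^2$. The matrix $M=\mathcal R(\sigma')$ is a rank-$r$ PSD matrix plus a PSD matrix of norm at most $r\mu$. Therefore
$$\lambda_{r+1}(M)\le r\mu,\qquad\|\mathcal A(M-M^*)\|\le\sqrt L(12\eta_0+2\mu+\nu).$$
Take real parts in the convex combination given by Theorem 1, replace each $\operatorname{Re}\sigma$ by $\sigma'$, and apply $\mathcal R$. ∎

### B.2 Main Results and Their Proofs

The next lemma uses the standard decomposition of a spectral tail into blocks [16].

**Lemma 4.** *Suppose that $\mathcal A$ has $(\alpha,q+r)$-RSC and $(L,s)$-RSS, with $s\ge2\kappa r$ and $\kappa=L/\alpha$. Let $M$ and $M^*$ be real density matrices with $\operatorname{rank}M^*\le r$. Then*
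$$\|M-M^*\|_*\le7\sqrt{r/\alpha}\,\|\mathcal A(M-M^*)\|+12\kappa r\,\lambda_{q+1}(M).$$

**Proof.** Write $M=M_q+E$, where $M_q$ retains the $q$ largest eigenvalues, and put $\Delta=M^*-M_q$. The positive part $\Delta_+$ has rank at most $r$. Hence
$$\operatorname{tr}E=\operatorname{tr}\Delta\le\sqrt r\|\Delta\|_F,\qquad\|M-M^*\|_*\le\|\Delta\|_*+\operatorname{tr}\Delta=2\operatorname{tr}\Delta_+\le2\sqrt r\|\Delta\|_F .$$
Let $s_0=\lceil2\kappa r\rceil\le3\kappa r$. Split $E$ into blocks $E_1,E_2,\dots$ of $s_0$ consecutive eigenvalues. Then $\|E_1\|_F\le\sqrt{s_0}\lambda_{q+1}(M)$ and $\|E_{j+1}\|_F\le\operatorname{tr}(E_j)/\sqrt{s_0}$. RSC and RSS give
$$\sqrt\alpha\|\Delta\|_F\le\|\mathcal A(M-M^*)\|+\sqrt{Ls_0}\,\lambda_{q+1}(M)+\sqrt{Lr/s_0}\,\|\Delta\|_F .$$
The last coefficient is at most $\sqrt{\alpha/2}$. Absorbing that term proves the claim. ∎

**Proof of Theorem 2.** Two density matrices are at distance at most 2, so (5) is immediate when $\nu>1$. Otherwise, apply Lemma 4 with $q=r$ to every component in Proposition 1. Convexity of the norm gives
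$$\|\hat M(\mathbf w)-M^*\|_*\le\eta+7\sqrt{\kappa r}\,\eta+48\kappa r^2l^{-1/3},$$
which implies (5). ∎

**Proof of Theorem 3.** Rescale so that $L=1$ and $\operatorname{tr}M^*=1$. Then $\|b\|\le1$ and $U\preceq I$. Let $z_1,\dots,z_r$ be the columns of $Z$. For a unit vector $u$, Cauchy–Schwarz for each PSD form $A_i$ gives
$$u^\top Uu=\sum_{i,a}(u^\top A_iu)(z_a^\top A_iz_a)\ge\sum_a\|\mathcal A(uz_a^\top)\|^2\ge\frac1{2\kappa}.$$
The last step applies RSC to the symmetric part of $uz_a^\top$. In particular, $\|b\|^2=\langle U,M^*\rangle\ge1/(2\kappa)$.

Define
$$\tilde A_i=\|b\|U^{-1/2}A_iU^{-1/2},\qquad B_i=I_r\otimes\tilde A_i,\qquad c=\frac b{\|b\|},\qquad\tilde Z=\frac{U^{1/2}Z}{\|b\|}.$$
This is a normalized system, and $z=\operatorname{vec}(\tilde Z)$ is a unit vector with $\mathcal B(zz^\top)=c$. We have $\Lambda\le2\kappa$. Moreover, $\gamma(z)=1$, because
$$\sum_i(u^\top B_iz)^2\le\sum_ic_i\,u^\top B_iu=\|u\|^2 .$$
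The invertible substitution $\tilde{\mathbf w}=\|b\|^{-l}(I_r\otimes U^{1/2})^{\otimes l}\mathbf w$ preserves symmetry and turns (2) into $\|b\|^{2l}h(\tilde{\mathbf w})$. Thus $\tilde{\mathbf w}$ is an SOP, and Theorem 1 applies.

Put $\tilde M^*=\tilde Z\tilde Z^\top$. For $\sigma\in\mathcal K$, the real density matrix $M=\mathcal R(\operatorname{Re}\sigma)$ satisfies
$$\lambda_{2r+1}(M)\le4rl^{-1/3},\qquad\|P\tilde{\mathcal A}(M-\tilde M^*)\|\le C\kappa l^{-1/3}.$$
The operator $P\tilde{\mathcal A}$ has $(\|b\|^2/\kappa,3r)$-RSC and $(4\kappa^2\|b\|^2,s)$-RSS, with ratio $4\kappa^3$. Lemma 4 with $q=2r$ and convexity give
$$\|\hat M(\tilde{\mathbf w})-\tilde M^*\|_*\le C\kappa^3r^2l^{-1/3}.$$
Returning to the original coordinates multiplies this bound by at most $2\kappa$. ∎

**Proof of Proposition 2.** (a) Since $Q\ge1$, we have $\langle\nabla h(\mathbf w),\mathbf w\rangle\ge4\|\mathbf w\|^4-4\|\mathbf w\|^2$. The open ball of radius 2 is therefore invariant under GD for small step sizes. Take the step size also below the reciprocal of the Hessian bound on this ball.

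Two published facts now apply. Bounded GD iterates of an analytic function with such a step size converge to a critical point [17]. On an invariant open convex set, the initial points that converge to a point with a negative Hessian eigenvalue form a null set [18].

(b) By (7), $\|\mathcal B(N)\|\le2\sqrt d\|N\|_F$ for real $N$. Hence $\|\mathcal B^{\otimes l}(\mathbf v\mathbf v^\top)\|^2\le(4d)^l$ for unit $\mathbf v$. If $h(\mathbf w)\le1$ and $\mathbf w$ is not a weak SOP, choose a symmetric unit $\mathbf v$ with $\nabla^2h(\mathbf w)[\mathbf v,\mathbf v]\le-1/2$. Averaging over the two signs gives
$$\min_\pm h(\mathbf w\pm t\mathbf v)\le h(\mathbf w)-t^2/4+(4d)^lt^4 .$$
For $t^2=(4d)^{-l}/8$, the decrease is at least $(4d)^{-l}/64$. The claim follows from $h\ge0$.

(c) Given $X$, choose the factor $Z$ of $M^*$ nearest to it. Put $\Delta=X-Z$ and $D=XX^\top-M^*$. By [19, Lemma 5.4],
$$\|D\|_F^2\ge2(\sqrt2-1)\lambda\|\Delta\|_F^2\ge\tfrac45\lambda\|\Delta\|_F^2 .$$
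Our choice of $l$ ensures $\|\hat M-M^*\|_F\le\lambda/(5\sqrt\kappa)$. Truncation at most doubles this error, so initially $\|\Delta\|_F^2\le\lambda/(5\kappa)$.

In this region, $\|\mathcal A(\Delta\Delta^\top)\|\le\frac12\|\mathcal A(D)\|$ and $\|X\|_F\le2$. Therefore
$$\langle\nabla f,\Delta\rangle=\langle\mathcal A(D),\mathcal A(D+\Delta\Delta^\top)\rangle\ge\tfrac12\|\mathcal A(D)\|^2,\qquad\|\nabla f\|_F\le4\sqrt L\|\mathcal A(D)\| .$$
A step of size $1/(32L)$ multiplies $\|\Delta\|_F^2$ by at most $1-\lambda/(80\kappa)$. ∎

## Appendix C. Additional Details for the Characterization

The converse rests on a construction that turns a nearly rank-1 density matrix into a tensor of small loss.

**Lemma 5.** *There are numbers $\zeta_l\to0$ and $K_l<\infty$, depending only on $l$, with the following property. Consider a noiseless centered system and a real density matrix $\sigma$ with $\lambda_2(\sigma)\le\mu\le1$ and $\|\mathcal B(\sigma)-c\|\le\mu$. There is a random unit tensor $\mathbf w\in\mathrm S^l(\mathbb R^d)$ such that*
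$$\|\mathbb E\rho_1(\mathbf w)-\sigma\|_*\le2l^{-2/3},\qquad\mathbb E\,h(\mathbf w)\le\zeta_l+K_l\sqrt\mu .$$

**Proof.** Write the eigendecomposition as $\sigma=\sum_ip_iv_iv_i^\top$, with $p_1$ largest. Put $t=1-p_1$ and $\xi_{ij}=\mathcal B(v_iv_j^\top)$. By (7),
$$\|\xi_{ij}\|\le2,\qquad\|\xi_{ij}\|^2\le\tfrac38\ \ (i\ne j),\qquad\|\xi_{11}-c\|\le t+\mu .$$
Since $\xi_{11}-c\perp c$, we have $\|\xi_{11}\|^2\le1+(t+\mu)^2$.

If $t\le l^{-2/3}$, take $\mathbf w=v_1^{\otimes l}$. Its marginal is at distance $2t$ from $\sigma$. Its loss is at most $(1+(t+\mu)^2)^l-1$, which has the required form.

Now suppose that $t>l^{-2/3}$. For $I=(i_1,\dots,i_l)$, write $p_I=\prod_sp_{i_s}$ and $v_I=\bigotimes_sv_{i_s}$. Let $[I]$ be the multiset of its entries. Give each multiset an independent uniform sign, and set
$$\mathbf w=\sum_I\varepsilon_{[I]}\sqrt{p_I}\,v_I .$$
This tensor is symmetric and has norm one. Changing one index changes the multiset, so $\mathbb E\rho_1(\mathbf w)=\sigma$. By (3),
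$$1+\mathbb E\,h(\mathbf w)=\sum\sqrt{p_Ip_Jp_{I'}p_{J'}}\ \prod_{s=1}^l\langle\xi_{i_sj_s},\xi_{i'_sj'_s}\rangle,$$
where the sum is over quadruples $(I,J,I',J')$ whose multisets match in pairs. We divide these quadruples into three groups.

*First group.* The terms with $I=J$ and $I'=J'$ sum to $\|\mathcal B(\sigma)\|^{2l}\le(1+\mu^2)^l$.

*Second group.* Consider the remaining terms with $(I',J')=(I,J)$ or $(I',J')=(J,I)$. Since $\|\xi_{ij}\|=\|\xi_{ji}\|$, their absolute values sum to at most $2g^l$, where
$$\begin{aligned}
g=\sum_{i,j}p_ip_j\|\xi_{ij}\|^2&\le(1-t)^2\big(1+(t+\mu)^2\big)+\tfrac38\big(1-(1-t)^2\big)+4\mu\\
&\le1-\tfrac38t+7\mu .
\end{aligned}$$

*Third group.* Every other quadruple consists of two pairs $(K,K\circ\pi)$ and $(K',K'\circ\pi')$, where $\pi,\pi'$ are permutations and at least one pair has unequal members. Its weight is $p_Kp_{K'}$. Fix the pairing and the permutations, and regard the entries of $K$ and $K'$ as independent samples from $(p_i)$.

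Suppose, by symmetry, that $K\ne K\circ\pi$. These tuples have the same multiset, so they differ at some position $s$ with $K_s\ne1$. Necessarily $\pi(s)\ne s$. For each fixed such $s$, the index $K_s$ is independent of the other three indices in the $s$-th factor. Given those indices, that factor is a linear functional $\ell$ of $v_{K_s}$, of norm at most 4 by (7). Cauchy–Schwarz gives
$$\sum_{i\ne1}p_i|\ell(v_i)|\le\Big(\mu\sum_i\ell(v_i)^2\Big)^{1/2}\le4\sqrt\mu .$$
Every other factor has modulus at most 4. Summing over the three pairings, both permutations, and the $2l$ choices of pair and position bounds this group by $6l(l!)^24^l\sqrt\mu$.

Together, the three estimates give $\mathbb E\,h(\mathbf w)\le2e^{-3l^{1/3}/8}+K_l\sqrt\mu$. ∎

**Proof of Theorem 4.** Suppose that $\mathcal F$ is spectrally identifiable, and fix $\epsilon>0$. For all sufficiently large $l$, uniformly over $\mathcal F$, every component in Proposition 1 is within $\epsilon$ of $M^*$. Hence $\operatorname{err}_{\mathcal F}(l)\le\epsilon+Cl^{-1/3}$.

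Now suppose that Definition 5 fails for some $\epsilon>0$. Fix a large $l$, and choose $0<\mu\le1$ with $K_l\sqrt\mu\le1/l$. Take an instance and a matrix $M$ that violate the definition for this $\mu$. Write $M=XX^\top+E$, where $XX^\top$ retains the $r$ largest eigenvalues, and put
$$\sigma=\operatorname{vec}(X)\operatorname{vec}(X)^\top+e_1e_1^\top\otimes E .$$
Then $\mathcal R(\sigma)=M$, and $\sigma$ satisfies the assumptions of Lemma 5.

For the resulting random tensor, the error $\|\hat M(\mathbf w)-M^*\|_*$ is at most 2. By convexity, its mean is at least $\epsilon-2l^{-2/3}\ge3\epsilon/4$. It is therefore at least $\epsilon/2$ with probability at least $\epsilon/8$. Markov's inequality gives a realization with this error and with
$$h(\mathbf w)\le\beta_l:=16(\zeta_l+1/l)/\epsilon .$$

We pass to a weak SOP by a smooth variational argument in the style of [20]. Let $\mathbf v$ minimize $h(\mathbf v)+\|\mathbf v-\mathbf w\|^4$ over symmetric tensors. Then
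$$h(\mathbf v)\le\beta_l,\qquad\|\mathbf v-\mathbf w\|\le\beta_l^{1/4},\qquad\nabla^2h(\mathbf v)\succeq-12\beta_l^{1/2}I .$$
Since $\beta_l\to0$, the tensor $\mathbf v$ is a weak SOP for large $l$. Partial traces do not increase the nuclear norm, so
$$\|\hat M(\mathbf v)-\hat M(\mathbf w)\|_*\le\Big\|\frac{\mathbf v\mathbf v^\top}{\|\mathbf v\|^2}-\mathbf w\mathbf w^\top\Big\|_*\le2\|\mathbf v-\mathbf w\| .$$
Thus $\operatorname{err}_{\mathcal F}(l)\ge\epsilon/2-2\beta_l^{1/4}$ for all large $l$. ∎

**Proof of Corollary 1.** We use [7, Theorem 1.1]: if a matrix has vector RIP constant $\delta_{2r}<1/\sqrt2$, then every $r$-sparse vector is the unique $\ell_1$ minimizer for its own measurements.

Work in the original scaling of $\mathcal A$. For a real density matrix $M\ne M^*$, write $M-M^*=V\operatorname{diag}(g)V^\top$ with $V$ orthogonal. The negative part $g_-$ is $r$-sparse, and $\|g_+\|_1=\|g_-\|_1$. The map $Tx=\mathcal A(V\operatorname{diag}(x)V^\top)$ has vector RIP constant at most $\delta$ at order $2r$.

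There is $\epsilon_0>0$, depending only on $\delta$, such that any perturbation of $T$ of norm at most $\epsilon_0$ keeps this constant below $1/\sqrt2$. If $\|Tg\|\le\epsilon_0\|g\|$, then $T(I-gg^\top/\|g\|^2)$ is such a perturbed map. It gives $g_+$ and $g_-$ the same measurements, contradicting uniqueness. Therefore
$$\|M-M^*\|_*=2\|g_-\|_1\le2\sqrt r\|g\|\le\frac{2\sqrt r}{\epsilon_0}\|\mathcal A(M-M^*)\| .$$
The family is spectrally identifiable, and Theorem 4 applies. ∎
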